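# Deterministic Near-Optimal Mechanisms for Jobs with Soft Deadlines in Large Computing Clusters

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the offline sale of a cluster of $C$ CPUs, over $T$ time slots, to preemptive and malleable batch jobs. A job has a release time, a work volume, a parallelism bound of at most $k$, and an arbitrary non-increasing value for its completion time. All four are private. For single deadlines and a common release time, Jain, Menache, Naor and Yaniv gave a deterministic truthful mechanism that is near-optimal when the cluster is large and the deadlines have ample slack. For general value functions they obtained a factor of about 2, with truthfulness only in expectation.

Our main result is a deterministic, dominant-strategy truthful mechanism that obtains a $1-\varepsilon$ fraction of the optimal social welfare whenever $C/k\ge c\,\varepsilon^{-4}\log^6(T/\varepsilon)$, for an absolute constant $c$. It needs no slackness assumption and runs in time polynomial in the input size, $T$ and $1/\varepsilon$. Truthfulness relies on three service rules: the cloud takes a job at its declared release time, runs it at its declared width, and returns the output exactly when promised.

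The mechanism posts the VCG prices of a linear program and lets each user whom the program splits choose one deterministic outcome. The program slightly overcharges reservations whose endpoints are not round numbers. We prove that only polylogarithmically many split users then compete for any one slot, so a small reserve can serve them all.

**Keywords:** Resource Allocation, Truthful Mechanisms, Multi-Parameter Domains, Cloud Computing

## 1 Introduction

**Background and motivation.** A batch job rarely loses all of its worth at one instant. A risk report may be worth most before the morning meeting, less at noon, and a little in the evening. The natural bid for such a job is a function of its completion time. Jain, Menache, Naor and Yaniv [13] studied these bids for jobs whose number of CPUs may vary over time. They obtained an approximation factor of about 2 in large clusters, with a mechanism that is truthful in expectation.

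Their subsequent paper [14] gave a deterministic mechanism with factor $\frac{C}{C-k}\cdot\frac{s}{s-1}$, truthful in all job parameters. Here the *slackness* $s$ is the smallest ratio between a job's deadline and its minimal running time. That result has three restrictions: each bid has a single deadline, all jobs are available at time 0, and the factor is close to 1 only for large $s$. We ask whether a deterministic, fully truthful, near-optimal mechanism needs any of them.

The first restriction is the hardest to remove. With a single value per user, a monotone allocation rule suffices for truthfulness. A value function has $T$ parameters, and the standard deterministic tool for such domains is the Vickrey–Clarke–Groves (VCG) mechanism, which requires exact optimization. Our problem contains knapsack, even in large clusters, as one sees by padding with valuable jobs. Randomized rounding avoids exact optimization in large markets [1, 16], but gives only probabilistic incentive guarantees. Appendix A surveys related work.

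**Our contributions.** We remove all three restrictions for clusters satisfying

$$\frac Ck\ \ge\ c\cdot\frac{\log^6(T/\varepsilon)}{\varepsilon^4}, \tag{1}$$

where $0<\varepsilon<1$ and $c$ is an absolute constant.

- *Near-optimal scheduling without slackness.* Under (1), the deterministic algorithm CoarseVCG obtains a $1-\varepsilon$ fraction of the optimal welfare, for arbitrary release times and non-increasing value functions. A job may need its full parallelism throughout its window.

- *Full incentive compatibility.* Under the service rules of Section 2, reporting the true value function, release time, work volume and parallelism bound is a dominant strategy. We know of no earlier deterministic truthful polynomial-time mechanism with even a constant factor for this domain when $C/k$ is polylogarithmic in $T$.

- *Sparsity from surcharges.* Counting constraints bounds the number of users split by the natural linear program only by $T$. Rounding the bids adaptively could reduce this number, but would break the VCG argument. We instead fix small surcharges that favor coarse reservations, and let the program choose the rounding. A fine reservation survives only where the shadow prices change noticeably, and we show that there are few such places.

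The result has costs that [14] avoids. Condition (1) depends on the horizon, and the service rules are additional assumptions. The mechanism also solves linear programs, and we have not optimized its constants or exponents.

## 2 The Model

The cloud has capacity $C$ in each of the slots $1,\dots,T$. We identify slot $t$ with the interval $(t-1,t]$. By adding slots of no value, we assume that $T\ge2$ is a power of two. All input numbers are rational, and $\log$ has base 2.

User $j\in\{1,\dots,n\}$ owns one job, with private type $\tau_j=(v_j,r_j,D_j,k_j)$. The job is released at the integer time $r_j\ge 0$ and needs $D_j>0$ units of work. It can use at most $k_j\le k$ CPUs at once, where $k$ is public. Receiving the output at time $d$ is worth $v_j(d)\ge0$, and $v_j$ is non-increasing. An unfinished job is worth nothing.

An *allocation completing $j$ by time $d$* assigns $y_j(t)\in[0,k_j]$ to each slot $t\in(r_j,d]$, with $\sum_t y_j(t)=D_j$. A schedule must satisfy $\sum_jy_j(t)\le C$ for all $t$. We write $OPT$ for the largest total value of a schedule, with each job valued at its completion time. Define

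$$len_j=\max\{1,D_j/k_j\},\qquad K_j=\big(r_j,\ r_j+\lceil len_j\rceil\big].$$

Every allocation has $y_j(t)\le D_j/len_j\le k_j$, and $K_j$ is the window of the fastest possible execution. A job whose $K_j$ extends beyond $T$ is rejected and ignored.

A mechanism receives all reports in advance. It either rejects a job, or promises a delivery time $d$ and gives an allocation completing the reported job by $d$. Its welfare is measured at the promised times. For a report $(v'_j,r'_j,D'_j,k'_j)$ with $k'_j\le k$, the cloud follows three *service rules*.

1. The job must be handed over at time $r'_j$.
2. The allocation $y_j(t)$ is supplied as $k'_j$ CPUs for a fraction $y_j(t)/k'_j$ of slot $t$.
3. The output is returned at time $d$, even if it is ready earlier.

By rule 2, the true job performs at most $D'_j\min\{1,k_j/k'_j\}$ units of work. It can therefore finish only if

$$r'_j\ge r_j,\qquad D'_j\ge D_j,\qquad len'_j\ge len_j. \tag{2}$$

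The user gains $v_j(d)$ if the true job finishes and 0 otherwise. Utility is this gain minus the payment. Rule 2 costs little capacity, as we verify in Appendix B.

**Claim 2.1** *If $\sum_jy_j(t)\le C-k$, then slot $t$ can be run under rule 2 on $C$ CPUs.*

## 3 The CoarseVCG Algorithm

We first define a catalog of reservations, called lanes, and a linear program that sells them (Section 3.1). The allocation rule appears in Section 3.2. Section 3.3 shows that the program splits few users near any slot, and Section 3.4 derives feasibility and the welfare bound.

### 3.1 Preliminaries

Let $\gamma=\varepsilon/50$, $\Lambda=\log T$ and $\delta=\gamma/\Lambda$. Let $B$ be the integer part of the right side of (1). Since $k$ is only an upper bound, we raise it to $k=C/B$. Put $M=\lceil c_1\gamma^{-3}\log^6(TB/\gamma)\rceil$, where $c_1\ge1$ is an absolute constant fixed in Lemma 3.7. Since $\log(TB/\gamma)=O(\log(T/\varepsilon)+\log c)$, a large enough $c$ gives

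$$2\Lambda+9\ \le\ M\ \le\ \gamma B. \tag{3}$$

For $x\in\{1,\dots,T\}$, let $2^{\nu(x)}$ be the largest power of two dividing $x$, and let $\nu(0)=\Lambda$. Define

$$\omega(x)=(1+\delta)^{\Lambda-\nu(x)}\in[1,e^\gamma].$$

Thus rounder times have smaller $\omega$.

**Lanes.** A *lane* $h$ has a window $I_h$ of consecutive slots, a length $0<\ell_h\le|I_h|$, and a surcharge $\sigma_h\ge1$. A *profile* of $h$ is a function $u:I_h\to[0,1]$ with $\sum_tu(t)=\ell_h$. A user holding width $w$ on $h$ receives $w\,u(t)$ in slot $t$, for a profile $u$ chosen by the cloud. The catalog is independent of the reports and has two kinds of lanes.

- A *loose lane* has length $\ell\in\{(1+\gamma)^i:i=0,1,\dots\}$ and window $(a,b]$, where $a$ is a multiple of $\lceil\gamma\ell\rceil$ and $a+\ell\le b\le T$. Its surcharge is $(1+\gamma a/T)\,\omega(b)$.

- A *tight lane* has an *anchor* $\mu\in\{1,\dots,T-1\}$, an integer *free end* $x$ with $|x-\mu|\le2^{\nu(\mu)}$, and an *idle allowance* $\lambda$ from
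$$\mathcal L=\{0\}\cup\big(\{\gamma^2(1+\gamma)^i:i=0,1,\dots\}\cap[0,T]\big).$$
Its window lies between $\mu$ and $x$, its length is $|x-\mu|-\lambda$, and its surcharge is $(1+4\gamma)\,\omega(x)$. If this length is not positive, the lane is *void* and is left out of the catalog.

Loose surcharges are at most $e^{2\gamma}$. Tight surcharges are greater than $e^{3\gamma}$ and at most $e^{5\gamma}<2$. Rounding an integer up to a multiple of $\lceil\gamma\ell\rceil$ increases it by less than $\gamma\ell$.

**Options.** Each user $j$ has a finite set $O_j$ of *options*. An option $o$ has a value $v_j(o)$ and a *bundle* $q(o)$, which is a vector of widths indexed by the catalog. Rejection is an option with value 0 and bundle 0. Every other option has a delivery time $d$ and value $v_j(d)$, and is of one of two kinds.

- A *loose option* takes a loose lane with $a\ge r_j$ and $\ell\ge len_j$, at width $D_j/\ell$. Its delivery time is $b$.

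- A *tight option* specifies a delivery time $d$ and two tight lanes, either of which may be void. They have a common anchor $\mu\in[r_j,d]$, free ends $a\le\mu\le b$, and allowances $\lambda_1,\lambda_2$. Put
$$E=(a,b]\cap(r_j,d],\qquad p=|E|-\lambda_1-\lambda_2.$$
We require $p\ge\max\{len_j,|E|/2\}$. The option takes width $D_j/p$ on each of its non-void lanes.

Enlarging $E$ with the allowances fixed preserves the requirement on $p$ and does not increase the width.

**Claim 3.1** *(a) For any choice of profiles, an option with delivery time $d$ gives $j$ at least $D_j$ units in $(r_j,d]$, and at most $k_j$ per slot. (b) User $j$ has an option $o_j^0$ of maximum value whose lanes lie within $K_j$.*

*Proof.* Every width is at most $D_j/len_j$. Part (a) is then immediate for loose options. The lanes of a tight option are idle for a total time of at most $\lambda_1+\lambda_2$, so their profiles sum to at least $p$ over $E$.

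For (b), note that every window $(a,b]$ has an anchor $\mu\in[a,b]$ for which both $a$ and $b$ are legal free ends. Indeed, take the midpoint of the smallest dyadic interval of length at least 2 containing the window. Apply this to $K_j$, with zero allowances and delivery at the end of $K_j$. By (a), no option is delivered earlier. $\square$

**The linear program.** We use a soft capacity constraint. Let $C_0=(1-2\gamma)C$. Let $\psi:\mathbb R\to\mathbb R$ interpolate linearly between the values $\psi(C_0+2ki)=2^i$, $i\in\mathbb Z$, and put

$$\varphi(x)=\psi(x)+\frac{x+2k}{C},\qquad \Phi(L)=\sum_{t=1}^T\varphi(L(t)).$$

The function $\varphi$ is convex and increasing. Also $\psi(x+2k)=2\psi(x)$, and $\varphi(x+2k)\le2\varphi(x)$ for $x\ge0$. Our program is

$$\text{(P)}\qquad\max\ \sum_j\sum_{o\in O_j}v_j(o)\,x_{jo}$$

subject to

$$\sum_{o\in O_j}x_{jo}=1\quad\forall j,\qquad x\ge0,\qquad z=\sum_j\sum_{o\in O_j}x_{jo}\,q(o), \tag{4}$$

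$$\sum_{t\in I_h}Y_h(t)=\ell_hz_h,\qquad 0\le Y_h(t)\le z_h,\qquad L(t)=\sum_{h:\,t\in I_h}\sigma_hY_h(t), \tag{5}$$

$$\Phi(L)\le8T. \tag{6}$$

Here $z_h$ is the total width sold on lane $h$, $Y_h$ is the load of that lane, and $L$ is the total load inflated by the surcharges. Let $W$ be the optimal value of (P).

Let $Z$ be the set of vectors $z\ge0$ for which (5) and (6) can be satisfied. This set is convex, downward closed in the non-negative orthant, and independent of the reports.

**Claim 3.2** *If $L(t)\le C_0$ for all $t$, then (6) holds. If $L\ge0$ satisfies (6), then $L(t)\le C-k(M+3)$ for all $t$.*

*Proof.* The first part follows from $\varphi(C_0)\le2$. In the second, $\psi(L(t))\le8T$ gives $L(t)\le C_0+2k(\Lambda+3)$. By (3), this is at most $C-2kM+k(M-3)$. $\square$

Only the $O(B)$ pieces of $\varphi$ that meet $[0,C]$ matter, so (P) is a linear program of polynomial size. A single bundle has inflated load at most $2k\le C_0$, and hence lies in $Z$. The next lemma, proved in Appendix C, shows that the catalog loses little value.

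**Lemma 3.3** $W\ge(1-18\gamma)\,OPT$.

### 3.2 The Allocation Rule

For $q\in Z$, let $W_{-j}(q)$ be the largest value that the users other than $j$ can obtain subject to (4) and $z+q\in Z$. The *price* of $q$ for user $j$ is

$$P_j(q)=W_{-j}(0)-W_{-j}(q). \tag{7}$$

It is non-negative, non-decreasing in $q$, and independent of the report of $j$.

**Algorithm CoarseVCG.**

1. Among the optimal solutions of (P), find one that minimizes $\Phi(L)$. Denote its components by $z^*,Y^*,L^*$.
2. Find a vertex $x^*$ of maximum value in the polytope defined by (4) with $z=z^*$. Call $j$ *whole* if $x^*_{jo}=1$ for some $o$, and *split* otherwise.
3. Give each whole user that option. Unless it is rejection, run the job on its lanes with profiles $Y^*_h/z^*_h$, trimmed to exactly $D_j$ units in $(r_j,d]$.
4. Give each split user an option maximizing $v_j(o)-P_j(q(o))$. Unless it is rejection, run the job outside the lanes, at rate $D_j/|K_j|$ throughout $K_j$.
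5. Promise each accepted user the delivery time of its option $o$, and charge $P_j(q(o))$.

All ties are broken by a fixed rule. The solution $(x^*,z^*,Y^*,L^*)$ still has value $W$ and still minimizes $\Phi$ among optimal solutions.

The cloud does not control which option a split user prefers in step 4. Running the job at once meets whichever delivery time is chosen. It remains to show that the windows $K_j$ of the split users overlap little.

### 3.3 Few Users Are Split

Given positive slot prices $\beta(t)$, let $c(h)$ be the minimum of $\sum_t\beta(t)u(t)$ over the profiles of lane $h$. Define

$$cost(o)=\sum_hq_h(o)\,\sigma_h\,c(h).$$

An option of $j$ is *efficient* if no option of $j$ has at least the same value and strictly smaller cost.

**Lemma 3.4** *There are slot prices $\beta(t)\in[1/C,\ 5TB/C]$ under which every option with $x^*_{jo}>0$ is efficient.*

*Proof.* Let $Q$ be the convex set of loads $L$ arising from solutions of (4) and (5) with value at least $W$. The load $L^*$ minimizes $\Phi$ over $Q$, because a load with smaller $\Phi$ would satisfy (6) and contradict step 1.

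If a finite convex function attains its minimum over a convex set at a point, then that point also minimizes the linear function given by some subgradient there [20, Theorem 27.4]. Thus $L^*$ minimizes $\sum_t\beta(t)L(t)$ over $Q$, for some subgradients $\beta(t)$ of $\varphi$ at $L^*(t)$. They satisfy

$$\frac1C\ \le\ \beta(t)\ \le\ \frac{\psi(L^*(t))}{2k}+\frac1C\ \le\ \frac{5TB}{C}.$$

For fixed $x$, the minimum of $\sum_t\beta(t)L(t)$ subject to (5) is $\sum_{j,o}x_{jo}\,cost(o)$. Hence $x^*$ minimizes this sum among solutions of (4) with value at least $W$. Moving mass away from an inefficient option would decrease the sum without losing value. $\square$

Fix these prices. The next claim shows why few endpoints survive the surcharges.

**Claim 3.5** *Let $X$ be a set of consecutive integers in $[0,T]$, and let $f:X\to\mathbb R_{>0}$ be non-decreasing with $\max f\le\Gamma\min f$. For all but $2+\Lambda(1+\log_{1+\delta}\Gamma)$ points $x\in X$, there is $x'\in X$ with $x'>x$ and*
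$$\omega(x')f(x')<\omega(x)f(x).$$
*The same holds for non-increasing $f$, with $x'<x$.*

*Proof.* Set aside the points $0$ and $T$. For any other $x$, try $x'=x+2^{\nu(x)}$, which has $\omega(x')\le\omega(x)/(1+\delta)$. This choice fails only if $x'\notin X$ or $f(x')\ge(1+\delta)f(x)$.

Fix one of the $\Lambda$ possible values of $\nu(x)$. The intervals $[x,x']$ with this value are disjoint. So the first failure occurs at most once, and by monotonicity the second occurs at most $\log_{1+\delta}\Gamma$ times. For non-increasing $f$, use $x'=x-2^{\nu(x)}$. $\square$

For a slot $t$, let $U_t=\{j:t\in K_j\}$. Users in $U_t$ have tight options far in the future. These options cannot be withheld, since a user could obtain them by reporting a later release time. However, once two comparably cheap regions are available, a loose lane covering both beats the tight option in the later one.

**Lemma 3.6** *The efficient tight options of the users in $U_t$ have $O(\log^2(TB))$ distinct anchors.*

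*Proof.* For a tight option $o$ of user $j$ with parameters $E$ and $p$, define its average price

$$\pi=\frac1p\min\Big\{\sum_{t'\in E}\beta(t')u(t')\ :\ u\in[0,1]^E,\ \sum_{t'\in E}u(t')=p\Big\}.$$

The profiles of its lanes sum to at least $p$ over $E$, and its surcharges exceed $e^{3\gamma}$. Hence

$$cost(o)>e^{3\gamma}D_j\,\pi. \tag{8}$$

Classify the options by $i=\lfloor\log p\rfloor$ and by $\lfloor\log\pi\rfloor$. There are $O(\log^2(TB))$ classes. We show that each has fewer than 40 anchors.

Fix a class and let $g=2^{i-1}$. For each of its options, $2g\le p<4g$ and $2g\le|E|<8g$. This has three consequences.

- Since $|E|\le2^{\nu(\mu)+1}$, the anchor $\mu$ is a multiple of $g$.
- Since $\mu$ lies in the closure of $E$, all of $E$ is within distance $8g$ of $\mu$.
- Since $j\in U_t$ and $len_j\le p$, we have $\mu\ge r_j\ge t-4g$.

Suppose the class has anchors $\mu_1<\dots<\mu_{40}$. Take an option of the class with anchor $\mu_{20}$ and parameters $E',p',\pi'$. Take another, $o$, with anchor $\mu_{40}$, parameters $E,p,\pi$, delivery time $d$ and owner $j$. We have $\mu_{20}\ge t+15g$ and $\mu_{40}\ge\mu_{20}+20g$. So $E'$ lies after time $t+7g$ and entirely before $E$.

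Let $\ell$ be the least power of $1+\gamma$ that is at least $p$. Let $a$ be $r_j$ rounded up to a multiple of $\lceil\gamma\ell\rceil$. Then $a<t+\gamma\ell<t+g$, so $(a,d]$ contains both $E'$ and $E$. Also $\ell-p\le\gamma p\le p'$.

Combine the minimizer defining $\pi$ with $(\ell-p)/p'$ times the minimizer defining $\pi'$. This is a profile of length $\ell$ on $(a,d]$. Thus $(a,d]$ and $\ell$ define a loose lane $h$, and $j$ has a loose option on $h$ with delivery time $d$. Since $\pi'\le2\pi$,

$$c(h)\le p\pi+2(\ell-p)\pi\le(1+\gamma)\,\ell\,\pi.$$

This option costs at most $e^{2\gamma}(D_j/\ell)\,c(h)\le e^{3\gamma}D_j\pi$. By (8), $o$ is not efficient, a contradiction. $\square$

**Lemma 3.7** *The efficient options of the users in $U_t$ use at most $M$ lanes in total.*

*Proof.* We group the lanes into chains and apply Claim 3.5 to each chain, with $\Gamma=5T^2B$. Write $H=\log(TB/\gamma)$. The bound in that claim is then $O(H^3/\gamma)$.

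*Loose lanes.* A chain fixes $\ell$ and $a$ and lets $b$ vary. There are $O(H/\gamma)$ values of $\ell$. In an efficient option, $a$ is the least multiple of $\lceil\gamma\ell\rceil$ that is at least $r_j$, because an earlier start lowers the surcharge and does not raise $c(h)$. Since $t-\lceil\ell\rceil\le r_j<t$, each $\ell$ allows $O(1/\gamma)$ values of $a$. This gives $O(H/\gamma^2)$ chains.

Along a chain, $c(h)$ is non-increasing in $b$ and varies by a factor of at most $5TB$. Replacing $b$ by a smaller $b'$ in the chain keeps the width and does not lower the value. So only the exceptional points of Claim 3.5 occur in efficient options.

*Tight lanes.* A chain fixes the anchor, the side and the allowance, and lets the free end vary. By Lemma 3.6 and $|\mathcal L|=O(H/\gamma)$, efficient options use $O(H^3/\gamma)$ chains.

At most one lane in a chain has length less than 1. On the others, $c(h)$ does not decrease as the free end moves outward, since the window grows while the idle allowance stays fixed. It varies by a factor of at most $\Gamma$.

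Moving one free end of a tight option outward gives another option of the same user. Its delivery time and its other lane are unchanged, and its width is no larger. If the move decreases $\sigma_hc(h)$, it therefore decreases the cost. Again only the exceptional points of Claim 3.5 occur.

The total is $O\big((H/\gamma^2+H^3/\gamma)\cdot H^3/\gamma\big)=O(H^6/\gamma^3)$, which is at most $M$ for a suitable absolute constant $c_1$. $\square$

**Corollary 3.8** *Every slot lies in $K_j$ for at most $M$ split users $j$.*

*Proof.* For each split $j\in U_t$, choose two options $o_j\ne o'_j$ with positive mass in $x^*$. By Lemmas 3.4 and 3.7, the vectors $q(o_j)-q(o'_j)$ lie in a space of dimension at most $M$.

If there are more than $M$ such users, then $\sum_j\alpha_j\big(q(o_j)-q(o'_j)\big)=0$ for some $\alpha\ne0$. Moving mass $\eta\alpha_j$ from $o'_j$ to $o_j$ preserves (4) with $z=z^*$, for all small $\eta$ of either sign. This is impossible at a vertex. $\square$

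### 3.4 Feasibility and Welfare

Split users may hold much of the value, so we must show that their own choices lose little of it. The soft constraint makes even their fastest options cheap in total. Let

$$V_j=\sum_ov_j(o)\,x^*_{jo},\qquad m_j=\frac1{8T}\sum_{t\in K_j}\varphi(L^*(t)).$$

**Lemma 3.9** $P_j(q(o^0_j))\le\dfrac{16k}{C_0}\,m_j\,W$.

*Proof.* Write $q^0=q(o_j^0)$ and $v^0=v_j(o_j^0)\ge V_j$. Let $\theta_0=4k/C_0$ and $\theta=\theta_0\min\{1,2m_j\}$. We first show that

$$(1-\theta)z^*+q^0\in Z. \tag{9}$$

If $L^*(t)\ge C_0$, scaling by $1-\theta_0$ lowers the load by at least $4k$, and so divides $\psi$ by at least 4. In the other slots $\psi\le1$. By Claim 3.2, the linear term of $\varphi$ is at most 1 in every slot. Therefore

$$\Phi((1-\theta_0)L^*)\le 2T+T+T=4T.$$

The bundle $q^0$ adds inflated load at most $2k$, only in $K_j$. So it at most doubles the terms of $\Phi$ belonging to $K_j$. If $m_j\ge1/2$, the resulting potential is at most $2\cdot4T$. If $m_j<1/2$, convexity gives $\Phi((1-\theta)L^*)\le(1-m_j)8T$, and the doubling adds at most $m_j\cdot8T$. This proves (9).

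By (9) and downward closure,

$$W_{-j}(q^0)\ge(1-\theta)(W-V_j).$$

Next, average two assignments. The first attains $W_{-j}(0)$. The second is $(1-\theta)x^*$ together with one extra unit of $o_j^0$. In the average, every user has mass at most 1 on options other than rejection, and the total bundle lies in $Z$ by convexity. After adjusting the masses on rejection, the average is feasible for (P). Hence

$$W_{-j}(0)+(1-\theta)W+v^0\le2W.$$

The two inequalities give $P_j(q^0)\le2\theta W+(1-\theta)V_j-v^0\le2\theta W$. $\square$

**Theorem 3.10** *Under (1), CoarseVCG produces a schedule of load at most $C-k$ that meets every promised delivery time. With respect to the reported types, its welfare is at least $(1-\varepsilon)OPT$.*

*Proof.* Whole users finish on time by Claim 3.1(a). Their widths on lane $h$ sum to at most $z_h^*$, so their load in slot $t$ is at most $L^*(t)\le C-k(M+3)$. Accepted split users finish as early as possible, and add load at most $kM$ by Corollary 3.8.

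A whole user obtains value $V_j$. A split user could have chosen $o_j^0$, and prices are non-negative, so it obtains value at least $V_j-P_j(q(o_j^0))$. By Corollary 3.8 and (6), the numbers $m_j$ of the split users sum to at most $M$. Lemma 3.9 and (3) bound the total loss by

$$\frac{16kM}{C_0}\,W\le\frac{16\gamma}{1-2\gamma}\,W\le17\gamma W.$$

By Lemma 3.3, the welfare is at least $(1-17\gamma)(1-18\gamma)OPT\ge(1-\varepsilon)OPT$. $\square$

## 4 Incentive Compatibility

A mechanism is *truthful* if reporting the true type maximizes each user's utility, whatever the others report. It is *individually rational* if this utility is non-negative. We need two facts: every user receives a favorite option at the prices (7), and no useful misreport creates a better option.

**Claim 4.1** *Every user receives an option maximizing $v_j(o)-P_j(q(o))$ over $O_j$, with respect to its report.*

*Proof.* For split users this is step 4. For any $o\in O_j$, combining $o$ with a solution attaining $W_{-j}(q(o))$ is feasible for (P). So

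$$v_j(o)+W_{-j}(q(o))\le W.$$

If $j$ is whole, then $x^*$ shows that equality holds for the option $j$ receives. Subtract $W_{-j}(0)$ from both sides. $\square$

**Claim 4.2** *Suppose a report satisfies (2). For every option $o'$ of that report other than rejection, the true type has an option $o$ with the same delivery time and $q(o)\le q(o')$.*

*Proof.* Use the same lanes. For a loose option, $a\ge r'_j\ge r_j$, $\ell\ge len'_j\ge len_j$ and $D_j/\ell\le D'_j/\ell$. For a tight option, the earlier release time can only enlarge $E$ and $p$. All requirements therefore still hold, and the width does not increase. $\square$

We can now state the main result.

**Theorem 4.3** *There is an absolute constant $c$ with the following property. Let $0<\varepsilon<1$ and $C/k\ge c\,\varepsilon^{-4}\log^6(T/\varepsilon)$. Under the service rules of Section 2, CoarseVCG is a deterministic, individually rational mechanism with non-negative payments. It is truthful in the value function, release time, work volume and parallelism bound jointly. It obtains welfare at least $(1-\varepsilon)OPT$ and runs in time polynomial in the input size, $T$ and $1/\varepsilon$.*

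*Proof.* Fix the reports of the other users, which fixes the function $P_j$. By Claim 4.1, a truthful user has utility

$$u_j=\max_{o\in O_j}\big(v_j(o)-P_j(q(o))\big).$$

Rejection has price 0, so $u_j\ge0$.

Suppose a misreport results in option $o'$. If the true job does not finish, the utility is at most 0. Otherwise (2) holds, and the output arrives at the delivery time $d$ of $o'$. With $o$ as in Claim 4.2, the utility is

$$v_j(d)-P_j(q(o'))\ \le\ v_j(d)-P_j(q(o))\ \le\ u_j.$$

Feasibility and welfare follow from Theorem 3.10. The numbers of lanes and of options per user are polynomial in $T$ and $1/\varepsilon$, and all coefficients have polynomial encoding length. Steps 1 and 2, and each price (7), require only linear programming. $\square$

We leave open whether the dependence on $T$ in (1) can be removed.

## References

[1] A. Archer, C. Papadimitriou, K. Talwar, and É. Tardos. An approximate truthful mechanism for combinatorial auctions with single parameter agents. In *SODA*, 2003.

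[2] B. Awerbuch, Y. Azar, and S. Plotkin. Throughput-competitive on-line routing. In *FOCS*, 1993.

[3] Y. Azar, I. Gamzu, and S. Gutner. Truthful unsplittable flow for large capacity networks. In *SPAA*, 2007.

[4] Y. Azar, I. Kalp-Shaltiel, B. Lucier, I. Menache, J. Naor, and J. Yaniv. Truthful online scheduling with commitments. In *EC*, 2015.

[5] M. Babaioff, R. Lempel, B. Lucier, I. Menache, A. Slivkins, and S. C.-W. Wong. Truthful online scheduling of cloud workloads under uncertainty. arXiv:2203.01213, 2022.

[6] N. Bansal, A. Chakrabarti, A. Epstein, and B. Schieber. A quasi-PTAS for unsplittable flow on line graphs. In *STOC*, 2006.

[7] Y. Bartal, R. Gonen, and N. Nisan. Incentive compatible multi unit combinatorial auctions. In *TARK*, 2003.

[8] L. Chen, N. Megow, and K. Schewior. The power of migration in online machine minimization. In *SPAA*, 2016.

[9] S. Dobzinski and N. Nisan. Mechanisms for multi-unit auctions. *Journal of Artificial Intelligence Research*, 37, 2010.

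[10] L. Guo and H. Shen. Efficient approximation algorithms for the bounded flexible scheduling problem in clouds. *IEEE Transactions on Parallel and Distributed Systems*, 28(12):3511–3520, 2017.

[11] M. T. Hajiaghayi, R. Kleinberg, M. Mahdian, and D. C. Parkes. Online auctions with re-usable goods. In *EC*, 2005.

[12] W. A. Horn. Some simple scheduling algorithms. *Naval Research Logistics Quarterly*, 21, 1974.

[13] N. Jain, I. Menache, J. Naor, and J. Yaniv. A truthful mechanism for value-based scheduling in cloud computing. In *SAGT*, pages 178–189, 2011.

[14] N. Jain, I. Menache, J. Naor, and J. Yaniv. Near-optimal scheduling mechanisms for deadline-sensitive jobs in large computing clusters. In *SPAA*, 2012.

[15] P. Krysta, O. Telelis, and C. Ventre. Mechanisms for multi-unit combinatorial auctions with a few distinct goods. *Journal of Artificial Intelligence Research*, 53:721–744, 2015.

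[16] R. Lavi and C. Swamy. Truthful and near-optimal mechanism design via linear programming. *Journal of the ACM*, 58(6), 2011.

[17] J. K. Lenstra, D. B. Shmoys, and É. Tardos. Approximation algorithms for scheduling unrelated parallel machines. *Mathematical Programming*, 46, 1990.

[18] R. McNaughton. Scheduling with deadlines and loss functions. *Management Science*, 6(1), 1959.

[19] A. Mu'alem and N. Nisan. Truthful approximation mechanisms for restricted combinatorial auctions. In *AAAI*, 2002.

[20] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

[21] X. Wu and P. Loiseau. Algorithms for scheduling malleable cloud tasks. arXiv:1501.04343, 2015.

[22] One agent short of truthful: Near-optimal multi-minded combinatorial auctions beyond VCG. Preprint, arXiv:2612.35962, 2026.

## A Related Work

**Scheduling Problems.** The job model comes from [13, 14], and the bound $Y_h(t)\le z_h$ in (5) is their strengthened parallelism constraint. For single deadlines and a common release time, Wu and Loiseau [21] obtain a fraction $(s-1)/s$ of the optimum, and Guo and Shen [10] report a fraction $(C-k)/C$. Online mechanisms are studied under slackness in [4], and with value functions and approximate truthfulness in [5]. Delaying delivery to prevent misreports is a familiar convention in that literature [4, 11].

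**Mechanism Design.** For auctions of $m$ goods with $\Omega(\log m)$ copies each, near-optimal randomized mechanisms are known [1, 16]. Deterministic mechanisms achieve a factor approaching $e/(e-1)$ for single-minded bidders [3], and a logarithmic factor for general bidders [7]. Deterministic approximation schemes for multi-minded bidders have been studied for one good [9] and for a constant number of goods [15]. Here every slot is a good, and one job may need a number of them proportional to $T$. The recent preprint [22] also concerns near-optimal multi-minded auctions. Its title indicates a relaxed incentive guarantee, and we have not compared its techniques with ours.

**Borrowed Techniques.** Applying VCG to a relaxation follows Lavi and Swamy [16]. Mu'alem and Nisan [19] use LP relaxations to build deterministic mechanisms for single-minded bidders. Counting fractional assignments at a vertex is classical [17], as are exponential congestion costs [2]. Describing the intervals through a point by few endpoints resembles the profile approximation of [6], where the endpoints are guessed in quasi-polynomial time. Lemma C.1 is a variant of the laxity reduction of Chen, Megow and Schewior [8], and uses their idea of expanding a witness set. The ingredient we believe to be new is the surcharged catalog, together with the sparsity analysis of Section 3.3.

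## B Proofs Omitted from Section 2

**Proof of Claim 2.1:** We use the wrap-around rule [18]. Order the jobs by non-increasing declared width $k'_j$. Lay their durations $y_j(t)/k'_j\le1$ end to end, and cut the result into rows of length 1. A job cut between two rows does not overlap itself in time.

Give each row as many CPUs as its widest job. The first row needs at most $k$. Each later row needs at most the smallest width in the preceding row, which is at most the work done in that row. The total is at most $k+\sum_jy_j(t)\le C$. $\square$

## C Proofs Omitted from Section 3

A *task* $(I,p,w)$ requires $pw$ units of work in the window $I$, at most $w$ per slot. Its *laxity* is $\lambda=|I|-p\ge0$. A family of tasks fits in capacity $C$ if and only if, for every set $S$ of slots,

$$\sum_jw_j\big(|S\cap I_j|-\lambda_j\big)^+\le C\,|S|. \tag{10}$$

This is the max-flow min-cut theorem for the network of [12]. That network has capacity $p_jw_j$ from the source to task $j$, capacity $w_j$ from task $j$ to each slot of $I_j$, and capacity $C$ from each slot to the sink.

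If the tasks fit, then (10) also holds for every finite union $S$ of bounded real intervals, with $|S|$ denoting length. To see this, run each task at a constant rate within each slot. Task $j$ does at most $w_j|I_j\setminus S|$ work outside $S$.

**Lemma C.1** *Let $0<\eta<1$, and suppose the tasks $(I_j,p_j,w_j)$ fit in capacity $C$. Suppose the tasks $(I'_j,p'_j,w_j)$ satisfy*

$$I'_j\subseteq I_j,\qquad p'_j\le\frac{p_j}{1-\eta},\qquad \lambda'_j\ge(1-\eta)\lambda_j.$$

*Then they fit in capacity $C(1+\eta)/(1-\eta)^2$.*

*Proof.* Fix a set $S$ of slots and let $\xi=\eta/(1-\eta)$. Sweep the real line from left to right with an initially empty bucket. It fills at rate $\xi$ inside $S$, and drains at rate 1 outside $S$ whenever it is non-empty. Let $S^+$ be the set of times at which it drains, so that $|S^+|=\xi|S|$. Define $S^-$ by sweeping from right to left. The set $S'=S\cup S^+\cup S^-$ satisfies

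$$|S'|\le\frac{1+\eta}{1-\eta}\,|S|.$$

Suppose an interval $I$ contains a point $x\notin S'$. Both buckets are empty at $x$. Whatever the first bucket gained in $I$ to the left of $x$ was drained in that part of $I$. The same holds for the second bucket to the right of $x$. Hence

$$|S'\cap I|\ge(1+\xi)|S\cap I|=\frac{|S\cap I|}{1-\eta}.$$

We claim that every task satisfies

$$\big(|S'\cap I_j|-\lambda_j\big)^+\ \ge\ (1-\eta)\big(|S\cap I'_j|-\lambda'_j\big)^+.$$

If $I_j\subseteq S'$, the left side is $p_j\ge(1-\eta)p'_j$, which suffices. Otherwise, the preceding bound gives

$$|S'\cap I_j|-\lambda_j\ \ge\ \frac{|S\cap I'_j|-\lambda'_j}{1-\eta},$$

which also suffices. Multiply by $w_j$, sum over $j$, and apply (10) to the original tasks and $S'$. This proves (10) for the new tasks and $S$, with the stated capacity. $\square$

**Proof of Lemma 3.3:** Take an optimal schedule, and let $d_j$ be the completion time of each accepted job. View this job as the task with $I_j=(r_j,d_j]$, $p_j=len_j$ and $w_j=D_j/len_j$. Let $\lambda_j$ be its laxity. These tasks fit in capacity $C$. We modify them as follows, keeping their widths.

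1. If $\lambda_j<\gamma$, keep the window and reduce the laxity to 0.
2. If $\gamma\le\lambda_j\le len_j$, keep the window and reduce the laxity to $(1-3\gamma)\lambda_j$. The length becomes at most $(1+3\gamma)len_j$.
3. If $\lambda_j>len_j$, round the length up to a power $\ell$ of $1+\gamma$, and round the release time up to a multiple $a$ of $\lceil\gamma\ell\rceil$. The laxity falls by at most $\gamma\,len_j+\gamma\ell\le3\gamma\lambda_j$.

A task of the first kind already receives at least $(1-\gamma)w_j$ in every slot of its window. So capacity $C/(1-\gamma)$ suffices after modification 1. Lemma C.1 with $\eta=3\gamma$ then covers modifications 2 and 3. Since $\gamma\le1/50$, the modified tasks fit in capacity

$$\frac{1+3\gamma}{(1-3\gamma)^2(1-\gamma)}\,C\ \le\ e^{11\gamma}C.$$

Fix such a schedule, and write $w_ju_j(t)$ for the allocation of task $j$. For each accepted job we find an option with delivery time $d_j$, width at most $w_j$, and profiles bounded by $u_j$.

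In case 3, take the loose lane with window $(a,d_j]$ and length $\ell$, with profile $u_j$.

In cases 1 and 2, choose an anchor for $I_j$ as in the proof of Claim 3.1, with free ends $r_j$ and $d_j$. On each side of the anchor, round the idle time $\sum_t(1-u_j(t))$ up to an element of $\mathcal L$, and use it as the allowance. In case 1 both allowances are 0. In case 2 their sum is at most

$$(1+\gamma)(1-3\gamma)\lambda_j+2\gamma^2\le\lambda_j.$$

In both cases $p\ge len_j\ge|I_j|/2$, so this is a tight option of width at most $w_j$. Scaling $u_j$ down on each side gives profiles of its non-void lanes.

Put mass $e^{-16\gamma}(1-2\gamma)$ on each of these options, and all remaining mass on rejection. Surcharges are at most $e^{5\gamma}$, so the inflated load is at most $C_0$ in every slot. By Claim 3.2 this solution is feasible for (P). Its value is $e^{-16\gamma}(1-2\gamma)\,OPT\ge(1-18\gamma)\,OPT$. $\square$
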